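# Estimation of the nuisance matrix for least absolute deviations under sharp moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests and confidence regions built on least absolute deviations require an estimate of the Hessian $D$ of the population criterion. We study kernel estimators in which every observation has its own bandwidth. The data are i.i.d. in fixed dimension, $D$ is positive definite, and the regressor $X$ has a finite second moment. For quantile regression with conditional densities having two uniformly bounded derivatives, we find the best rate of convergence for each distribution of $X$. The rate $n^{-2/5}$ is attainable throughout this model if and only if $\mathbf E|X|^{10/3}<\infty$. With a suitable symmetric kernel and bandwidths proportional to $|X_i|$, consistency needs no assumption about densities.

*Mathematics Subject Classification*: Primary 62G07; Secondary 62G20, 62F12.

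*Key words and phrases*: least absolute deviations, variable bandwidth, optimal rate, heavy tails.

## 1. Introduction

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent copies of $(Y,X)\in\mathbb R\times\mathbb R^d$. For a fixed $\alpha\in[0,1]$ write $\varrho(u)=\frac12|u|+(\alpha-\frac12)u$ and $\psi(u)=\frac12\operatorname{sign}u+\alpha-\frac12$. Let $t_0$ and $t_n$ minimize, respectively,

$$Q(t)=\mathbf E[\varrho(Y-t^TX)-\varrho(Y)],\qquad Q_n(t)=\frac1n\sum_{i=1}^n\varrho(Y_i-t^TX_i).\tag{1}$$

Examples are the regression quantiles of Koenker and Bassett (1978) and linear discrimination by the perceptron criterion. If $\mathbf E|X|^2<\infty$ and $Q$ has a positive definite Hessian $D$ at $t_0$, then $n^{1/2}(t_n-t_0)$ is asymptotically $N(0,D^{-1}VD^{-1})$, where $V=\mathbf E\psi^2(Y-t_0^TX)XX^T$. The difficulty in using this limit lies in estimating $D$. We consider $\widehat D_n(t_n)$, where

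$$\widehat D_n(t)=\frac1n\sum_{i=1}^n\frac1{h_i}K\Big(\frac{Y_i-t^TX_i}{h_i}\Big)X_iX_i^T.\tag{2}$$

Terms with $X_i=0$ are omitted from all such sums.

With a common bandwidth $h_i=\eta$, this is the estimator of Powell (1991) and Niemiro (1995). Niemiro's Theorem 1 gives consistency when $\eta\to0$ and $\eta^{-1}=O(n^{1/2})$. It assumes $\mathbf E|X|^4<\infty$, atomless residuals, and locally uniform convergence of $\mathbf E\widehat D_n(t)$. His Theorem 3 yields the rate $n^{-2/5}$ when the conditional density of $Y$ has two uniformly bounded derivatives and $\mathbf E|X|^5<\infty$.

Angrist, Chernozhukov and Fernández-Val (2006) obtained consistency uniformly in the quantile level, with four moments. Kato (2012) proved asymptotic normality and found the bandwidth minimizing the approximate mean squared error. His limiting variance is made of density-weighted fourth moments of $X$. Common bandwidths are also used in recent extensions to clustered data (Hounyo and Lin 2026) and to panels (Khan and Tamer 2026, with more than four moments). We know of no earlier result giving the rate $n^{-2/5}$ with fewer than four moments in Niemiro's model, or describing how the best rate depends on the law of $X$.

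Our main result answers both questions. In that model take

$$h_i=|X_i|^{2/3}\Big(\sum_{j=1}^n|X_j|^{10/3}\Big)^{-1/5}.\tag{3}$$

For every law of $X$ with a finite second moment, the error is then $O_p(r_n)$ for an explicit sequence $r_n$ (Theorem 2). For $0<\alpha<1$, no estimator has a better rate throughout the model, even if that law and $t_0$ are known (Theorem 3). In particular, five moments can be replaced by $10/3$, and this condition is necessary. A deterministic common bandwidth in Niemiro's range can lose a power of $n$ whenever the tail index of $X$ lies between 2 and 4. We prove Theorems 2 and 3 for any known order of smoothness $s\ge1$.

Section 2 treats consistency. For symmetric kernels and $h_i=\eta|X_i|$, the two assumptions used above for asymptotic normality are enough. Section 3 treats rates, first in regression and then in discrimination.

Variable bandwidths are familiar in density estimation (Abramson 1982). A normal kernel with bandwidth proportional to a norm of $X_i$ is the induced smoothing of Brown and Wang (2005), and Lemma 2 is their idea. Numerical differentiation of $Q_n$ is also known to be consistent under weak conditions (Newey and McFadden 1994, Section 7; Hong, Mahajan and Nekipelov 2015). What Section 2 adds is the passage to general kernels and, for bounded regressors with an intercept, to a common bandwidth.

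## 2. Consistency

The following assumptions are in force throughout.

**A1.** $\mathbf E|X|^2<\infty$.

**A2.** $Q(t_0+v)=Q(t_0)+\frac12v^TDv+o(|v|^2)$ as $v\to0$, with $D$ positive definite.

They imply (Niemiro 1992; Hjort and Pollard 1993) that

$$t_n-t_0=O_p(n^{-1/2}).\tag{4}$$

Vectors and matrices carry the Euclidean norm, and $C,c$ denote positive constants that may change from line to line. The symbol $\eta=\eta_n$ always denotes a deterministic positive sequence with $\eta\to0$ and $\eta^{-1}=O(n^{1/2})$. Our kernels are mixtures of uniform ones.

**K1.** $K(u)=\int(2a)^{-1}1\{|u|\le a\}\,\pi(da)$, where $\pi$ is a finite signed measure on $(0,\infty)$ of total mass one, and $\int a^{-1}|\pi|(da)<\infty$.

Every bounded symmetric density which is continuous at zero, and nonincreasing and left continuous on $(0,\infty)$, has this form with $\pi\ge0$. Thus all the symmetric kernels of Niemiro (1995) are included.

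Put $U=Y-t_0^TX$ and $\zeta(v)=\varrho(U-v^TX)-\varrho(U)+\psi(U)v^TX$. Since $\varrho$ is convex and linear on each half-line,

$$0\le\zeta(v)\le|v||X|\,1\{|U|\le|v||X|\}.\tag{5}$$

Define $U_i$ and $\zeta_i$ in the same way from the $i$th observation, and let

$$\widehat U_i=Y_i-t_n^TX_i,\qquad M_n(v)=\frac1{n\eta^2}\sum_{i=1}^n\zeta_i(\eta v),\qquad v_n=\frac{t_n-t_0}{\eta}=O_p(1).$$

**Lemma 1.** *For all $r>0$,*

$$\mathbf E|X|\,1\{|U|\le r|X|\}\le Cr.\tag{6}$$

*Moreover,*

$$\mathbf EM_n(v)=\frac{Q(t_0+\eta v)-Q(t_0)}{\eta^2},\qquad \operatorname{Var}M_n(v)\le\frac{|v|^2}{n\eta^2}\,\mathbf E|X|^21\{|U|\le\eta|v||X|\}.\tag{7}$$

*The quantity $\mathbf E|M_n(v)-\frac12v^TDv|$ is at most $C(1+|v|^2)$ and tends to zero for each $v$.*

*Proof.* The function $Q$ is convex and Lipschitz, so **A2** gives $0\le Q(t_0+v)-Q(t_0)\le C|v|^2$ for all $v$. Hence

$$\mathbf E(|v^TX|-|U|)_+=Q(t_0+v)+Q(t_0-v)-2Q(t_0)\le C|v|^2.$$

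Let $e_1,\dots,e_d$ be the standard basis. If $|U|\le r|X|$, one of the vectors $v=2d^{1/2}re_j$ satisfies $|v^TX|-|U|\ge r|X|$. Summation over $j$ proves (6).

By (5) and (6), $\mathbf E\zeta(v)=O(|v|^2)$. As $\mathbf E\zeta(v)=Q(t_0+v)-Q(t_0)+v^T\mathbf E\psi(U)X$, we must have $\mathbf E\psi(U)X=0$. This and (5) give (7). Finally, (6) implies $\mathbf P(U=0,X\ne0)=0$. The last assertion therefore follows from (7), **A2** and dominated convergence. ∎

Let $\varphi_\lambda$ be the $N(0,\lambda^2)$ density. For a function $F$ of polynomial growth on $\mathbb R^d$ put

$$T_\lambda F(v)=\lambda^{-2}\,\mathbf E_\xi[(\xi\xi^T-I)F(v+\lambda\xi)],\qquad \xi\sim N(0,I).$$

If $F$ is a polynomial, integration by parts gives $T_\lambda F(v)=\mathbf E_\xi\nabla^2F(v+\lambda\xi)$. In general, a change of variables gives

$$\sup_{|v|\le L}|T_\lambda F(v)|\le C_{L,\lambda}\int|F(z)|e^{-|z|^2/(4\lambda^2)}\,dz.\tag{8}$$

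**Lemma 2.** *If $K=\varphi_\lambda$ and $h_i=\eta|X_i|$, then $\widehat D_n(t_n)=T_\lambda M_n(v_n)\to_pD$.*

*Proof.* Rotate $x\ne0$ onto a coordinate axis and integrate twice by parts. This yields

$$\mathbf E_\xi[(\xi\xi^T-I)\varrho(u-\xi^Tx)]=\varphi_{|x|}(u)\,xx^T.$$

Now $M_n(v)$ differs from $\eta^{-2}Q_n(t_0+\eta v)$ by an affine function, which $T_\lambda$ annihilates. Taking $u=\widehat U_i$ and $x=\eta\lambda X_i$ proves the identity. For $F(v)=\frac12v^TDv$ we have $T_\lambda F\equiv D$. Apply (8) to $M_n-F$. By Lemma 1 the expectation of the right side tends to zero, and $v_n=O_p(1)$. ∎

**Theorem 1.** *Under **A1**, **A2** and **K1**, $\widehat D_n(t_n)\to_pD$ in each of the following cases:*

(a) *$h_i=\eta|X_i|$;*

(b) *$h_i=\eta$, the vector $X$ is bounded, and its first coordinate has absolute value one.*

*Proof.* Let $B_n(a)$ be the estimator with the uniform kernel on $[-a,a]$. We first show that $B_n(a)\to_pD$ for each $a>0$.

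In case (a) we use the device of Karamata (1930). Fix $e\in\mathbb R^d$, and let $\nu_n$ put mass $(e^TX_i)^2/(nh_i)$ at $\widehat U_i/h_i$ for each $i$. Then $e^T\widehat D_n(t_n)e=\int K\,d\nu_n$. By Lemma 2,

$$\int g\,d\nu_n\to_p e^TDe\int g(u)\,du\tag{9}$$

whenever $g(u)=e^{-u^2}P(e^{-u^2})$ for a polynomial $P$. The function $z^{-1}1\{z\ge e^{-a^2}\}$ is bounded on $[0,1]$ and has one jump. Approximate it from above and below, first by continuous functions and then by polynomials. This encloses $1\{|u|\le a\}$ between two functions $g$ whose integrals are arbitrarily close. Since $\nu_n\ge0$, (9) holds for the indicator too. As $e$ is arbitrary, $B_n(a)\to_pD$.

In case (b), fix $\kappa>1$ and choose $A=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$, $\varepsilon>0$, so that $1\le|AX|\le\kappa$. The pair $(Y,AX)$ satisfies **A1** and **A2** with Hessian $ADA$, and the estimate $A^{-1}t_n$ has the same residuals. Hence the uniform kernel estimator $B_n'(a)$, formed from $(Y_i,X_i)$ with bandwidths $\eta|AX_i|$, tends to $D$ in probability. In the order of symmetric matrices,

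$$\kappa^{-1}B_n'(a/\kappa)\le B_n(a)\le\kappa B_n'(a).$$

Letting $\kappa\downarrow1$ gives $B_n(a)\to_pD$.

In both cases $\widehat D_n(t_n)=\int B_n(a)\,\pi(da)$. Because $aB_n(a)$ is nondecreasing in $a$, the convergence of $B_n(a)$ in probability is uniform on compact subsets of $(0,\infty)$. On the event $|v_n|\le L$,

$$|B_n(a)|\le\frac C{an\eta}\sum_i|X_i|\,1\{|U_i|\le(a+L)\eta|X_i|\}.$$

By (6) the right side has expectation at most $C(1+L/a)$, which is $|\pi|$-integrable. So the integral outside a large compact set is small in probability, uniformly in $n$. ∎

**Example.** Boundedness in (b) cannot be replaced by a finite moment of any given order. Take $\alpha=\frac12$, $X=(1,Z)^T$ and $0<\gamma<\frac12$. With probability $\frac12$, let $Z=0$ and let $Y$ be uniform on $[-1,1]$. Otherwise let $Z=|W|^{-\gamma}$ and $Y=WZ$, where $W$ has density $2c_0|w|^\gamma$ on $[-1,1]$ and $c_0=(1+\gamma)/4$. Then $\mathbf E|X|^q<\infty$ if $\gamma(q-1)<1$. For small $t=(a,b)^T$,

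$$Q(t)=\frac{a^2}8+c_0\int_0^1(|b+aw^\gamma|-w)_+\,dw=\frac{a^2}8+\frac{c_0b^2}2+o(|t|^2),$$

because the integrand vanishes for $w>|a|+|b|$. Thus $t_0=0$ and $D=\operatorname{diag}(\frac14,c_0)$.

Use the uniform kernel on $[-1,1]$ and $h_i=\eta=n^{-1/5}$. If $|Y_i|\ge\varepsilon\eta$, then $Z_i\le(\varepsilon\eta)^{-1}$. By (4), $t_n^TX_i=o_p(\eta)$ uniformly over such $i$. With probability tending to one, the $(2,2)$ entry of $\widehat D_n(t_n)$ is therefore at least

$$\frac1{2n\eta}\sum_iZ_i^2\,1\{\varepsilon\eta\le|Y_i|\le(1-\varepsilon)\eta\}.$$

This variable has mean $c_0(1-2\varepsilon)/(1-\gamma)$ and variance $O(n^{-1}\eta^{-3})$. For $\varepsilon<\gamma/2$ the mean exceeds $c_0$, so the estimator is inconsistent.

## 3. Smoothness conditions and optimal rates

In regression we impose smoothness on the conditional density of $Y$. In discrimination there is no such density, and we work with $Q$ itself.

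### 3.1. Regression model

Fix $s\ge1$ and assume the following.

**R.** Given $X=x$, the variable $Y$ has a density $f(y|x)\le M$. For each $x$ there is a polynomial $P_x$ of degree less than $s$, with coefficients bounded by $M$, such that $|f(t_0^Tx+u|x)-P_x(u)|\le M|u|^s$ for all $u$.

**K2.** $\int a^s|\pi|(da)<\infty$, and $\int u^jK(u)\,du=0$ for all integers $0<j<s$.

For $s=2$, condition **R** holds if $f(\cdot|x)$ has two uniformly bounded derivatives, as in Niemiro's Theorem 3. For his kernels, **K2** then says only that $\int u^2K(u)\,du<\infty$, which his proof also uses. The conditional quantile of $Y$ need not be linear in $X$.

Since $\mathbf E[\zeta(v)|X]=\int_0^{v^TX}(v^TX-u)f(t_0^TX+u|X)\,du$, dominated convergence gives $D=\mathbf Ef(t_0^TX|X)XX^T$. Define

$$p=\frac{4s+2}{s+1},\qquad N=\Big(\sum_{i=1}^n|X_i|^p\Big)^{1/p},\qquad h_i=\Big(\frac{|X_i|}N\Big)^{4-p}.\tag{10}$$

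For $s=2$ this is (3). We shall use the relations $3\le p<4$, $s(4-p)=p-2$ and $(2s+1)(4-p)=p$. For $n>1/\mathbf P(X\ne0)$, define $b_n$ and $r_n$ by

$$\mathbf E\Big(1\wedge\frac{|X|}{b_n}\Big)^p=\frac1n,\qquad r_n=\mathbf E|X|^2\Big(1\wedge\frac{|X|}{b_n}\Big)^{p-2}.\tag{11}$$

The first equation has a unique solution, and $b_n\to\infty$. Hence $r_n\to0$ by **A1**. Directly from (11),

$$r_n\ge b_n^2/n,\qquad r_n\ge\mathbf E|X|^21\{|X|>b_n\}.\tag{12}$$

Write $\mathbf E_X$ for expectation given $X_1,\dots,X_n$, and put

$$\widetilde D_n(t)=\mathbf E_X\widehat D_n(t),\qquad \overline D_n=\frac1n\sum_if(t_0^TX_i|X_i)X_iX_i^T.$$

We need a standard maximal inequality (van der Vaart and Wellner 1996, Corollary 2.2.8 with Theorem 2.6.4). If $\mathcal S$ is a family of subsets of a finite set $I$ with Vapnik–Chervonenkis (VC) dimension at most $k$, the $w_i$ are real numbers, and the $\varepsilon_i$ are independent symmetric signs, then

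$$\mathbf E\sup_{S\in\mathcal S}\Big|\sum_{i\in S}\varepsilon_iw_i\Big|\le C_k\Big(\sum_{i\in I}w_i^2\Big)^{1/2}.\tag{13}$$

**Lemma 3.** *Assume **R**, **K1** and **K2**, and let the $h_i$ be any functions of $X_1,\dots,X_n$. On the event that $n^{-1/2}|X_i|\le h_i\le1$ for all $i$,*

$$\mathbf E_X\sup_t|\widehat D_n(t)-\widetilde D_n(t)|\le\frac Cn\Big(\sum_i\frac{|X_i|^4}{h_i}\Big)^{1/2},\tag{14}$$

$$\sup_t|\widetilde D_n(t)-\overline D_n|\le\frac Cn\sum_i\big(|X_i|^2h_i^s+n^{-1/2}|X_i|^3\big).\tag{15}$$

*The suprema are over $|t-t_0|\le Ln^{-1/2}$, and $C$ depends only on $d,s,M,K,L$. The same holds if $i$ is restricted throughout to a set determined by $X_1,\dots,X_n$.*

*Proof.* Consider the $(j,k)$ entry, with the uniform kernel on $[-a,a]$. It equals $\sum_{i\in S_t}w_i$, where

$$w_i=\frac{X_i^jX_i^k}{2anh_i},\qquad S_t=\{i:|Y_i-t^TX_i|\le ah_i\}.$$

Each $S_t$ is cut out by two linear inequalities in $(Y_i,X_i,h_i)$, so the VC dimension of this family is bounded in terms of $d$. All the $S_t$ lie in $I=\{i:|U_i|\le(a+L)h_i\}$, and $i\in I$ has conditional probability at most $2M(a+L)h_i$.

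By symmetrization, the expected supremum of the centred sum is at most twice that of the sum with random signs. By (13) and Jensen's inequality it is at most

$$C\Big(\sum_iw_i^2(a+L)h_i\Big)^{1/2}\le\frac{C(1+a^{-1})}n\Big(\sum_i\frac{|X_i|^4}{h_i}\Big)^{1/2}.$$

Integration with respect to $|\pi|$ proves (14).

Next put $\delta_i=(t-t_0)^TX_i$, so that $|\delta_i|\le Ln^{-1/2}|X_i|\le Lh_i\le L$. By **K2** the kernel reproduces polynomials of degree less than $s$, and $\int|u|^s|K(u)|\,du<\infty$. Thus

$$\int K(u)f(t_0^TX_i+\delta_i+h_iu|X_i)\,du=P_{X_i}(\delta_i)+O(h_i^s)=f(t_0^TX_i|X_i)+O(|\delta_i|+h_i^s).$$

Multiplying by $X_iX_i^T/n$ and summing proves (15). ∎

**Theorem 2.** *Under **A1**, **A2**, **R**, **K1** and **K2**, the estimator with bandwidths* (10) *satisfies*

$$\widehat D_n(t_n)=D+O_p(r_n).$$

*Proof.* The function $z^{2/p}$ is subadditive, so

$$N^2\le\Big(\sum_i|X_i|^p1\{|X_i|\le b_n\}\Big)^{2/p}+\sum_i|X_i|^21\{|X_i|>b_n\}.$$

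Jensen's inequality, (11) and (12) give

$$\mathbf EN^2\le b_n^2+nr_n\le2nr_n.\tag{16}$$

In particular $N^2\le n$ with probability tending to one. On this event $1\ge h_i\ge|X_i|/N\ge n^{-1/2}|X_i|$, because $4-p\le1$. So Lemma 3 applies. The choice (10) gives

$$\sum_i|X_i|^4/h_i=N^4,\qquad\sum_i|X_i|^2h_i^s=N^2.$$

By the Cauchy–Schwarz inequality and $p<4$,

$$n^{-1/2}\sum_i|X_i|^3\le\Big(\frac1n\sum_i|X_i|^2\Big)^{1/2}\Big(\sum_i|X_i|^4\Big)^{1/2}=O_p(1)\,N^2.\tag{17}$$

Now (4), Lemma 3 and the conditional Markov inequality yield

$$|\widehat D_n(t_n)-\overline D_n|=O_p(1)\,N^2/n,\tag{18}$$

which is $O_p(r_n)$ by (16).

It remains to bound the centred average $\overline D_n-D$. Split its summands according to whether $|X_i|\le b_n$, and centre each part. The first part has mean square at most

$$M^2n^{-1}\mathbf E|X|^41\{|X|\le b_n\}\le M^2b_n^4/n^2\le M^2r_n^2.$$

By (12), the second has expected norm at most $2Mr_n$. ∎

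For a given law of $X$ and a given $M$, the proof is uniform over any family of conditional densities for which (4) is uniform. The estimator can also be made consistent when **R** fails, with no loss in rate.

**Corollary 1.** *Assume **K1** and **K2**. Let $D_n'$ be the estimator of Theorem 2, and $D_n''$ the one with $h_i=n^{-1/2}|X_i|$. Put $D_n^*=D_n'$ if $|D_n'-D_n''|\le(N^2/n)^{1/3}$, and $D_n^*=D_n''$ otherwise. Then $D_n^*\to_pD$ under **A1** and **A2**. If **R** also holds, then $D_n^*=D+O_p(r_n)$.*

*Proof.* Inequality (16) does not use **R**, so $N^2/n\to_p0$. Consistency follows from Theorem 1(a). Under **R**, Lemma 3 and (17) give $|D_n''-\overline D_n|=O_p(1)(N^2/n)^{1/2}$. Together with (18), this shows that $\mathbf P(D_n^*=D_n')\to1$. ∎

We turn to optimality. The proof combines Le Cam's two-point method (Tsybakov 2009, Chapter 2) with the category argument of the Banach–Steinhaus theorem. For $X=1$, part (a) is the classical bound for estimating a density at a point (Farrell 1972).

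**Theorem 3.** *Let $0<\alpha<1$ and $s\ge1$. Fix any law of $X$ for which $\mathbf EXX^T$ is finite and positive definite. There is a family $\{f_\theta:\theta\in\Theta\}$ of conditional densities, satisfying **A2** with $t_0=0$ and **R** with a common $M$, and having uniformly bounded derivatives in $y$ up to order $\lfloor s\rfloor$, with the following properties.*

(a) *There is $c>0$ such that, for all large $n$ and every estimator $\Delta_n$,*

$$\sup_{\theta}\mathbf P_\theta\big(|\Delta_n-D(\theta)|\ge cr_n\big)\ge1/3.$$

(b) *If $a_n>0$ and $\Delta_n=D(\theta)+O_p(a_n)$ under each fixed $\theta$, then $r_n=O(a_n)$.*

*Proof.* Let $g$ be a normal density with $\alpha$-quantile zero. Let $k$ be smooth, even and supported in $[-1,1]$, with $k(0)=1$ and $\int k=0$. For each $m$ for which $b_m$ is defined, put $H_m(x)=(1\wedge|x|/b_m)^{4-p}$. Set

$$f_\theta(y|x)=g(y)+\sum_m\theta_mH_m(x)^s\,k\Big(\frac y{H_m(x)}\Big),$$

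the sum being zero at $x=0$. Take for $\Theta$ a closed ball about zero in $\ell^1$, so small that $f_\theta\ge g/2$ for all $\theta\in\Theta$.

Each perturbation integrates to zero over each half-line. So $f_\theta(\cdot|x)$ is a density with $\alpha$-quantile zero, and **A2** holds with $t_0=0$ and $D(\theta)=\mathbf Ef_\theta(0|X)XX^T$.

Since $H_m\le1$, the series and its derivatives up to order $\lfloor s\rfloor$ converge uniformly and are uniformly bounded. Both $g(z)$ and $k(z)$ differ from their Taylor polynomials at zero of degree $\lceil s\rceil-1$ by at most $C|z|^s$, for all $z$. The rescaling $H^sk(\cdot/H)$ preserves this bound and does not increase the coefficients. Hence **R** holds with a common $M$. By (11),

$$\operatorname{tr}D(\theta)=g(0)\mathbf E|X|^2+\sum_m\theta_mr_m.$$

Suppose $\theta,\theta'\in\Theta$ differ only in the $n$th coordinate, by $\delta>0$. Then $|D(\theta')-D(\theta)|\ge\delta r_n/\sqrt d$. The $\chi^2$ divergence between the laws of one observation is

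$$\mathbf E\int\frac{(f_{\theta'}-f_\theta)^2}{f_\theta}(y|X)\,dy\le C\delta^2\,\mathbf EH_n(X)^{2s+1}=\frac{C\delta^2}n.$$

For $n$ observations it is at most $e^{C\delta^2}-1$. So there is $\delta_0>0$, independent of $n$ and $\theta$, such that the total variation distance is at most $1/3$ when $\delta\le\delta_0$. The open balls of radius $\delta r_n/(2\sqrt d)$ about $D(\theta)$ and $D(\theta')$ are disjoint. Therefore

$$\max_{\vartheta\in\{\theta,\theta'\}}\mathbf P_\vartheta\Big(|\Delta_n-D(\vartheta)|\ge\frac{\delta r_n}{2\sqrt d}\Big)\ge\frac13.\tag{19}$$

Taking $\theta=0$ proves (a).

For (b), consider the sets

$$\Theta_j=\{\theta\in\Theta:\mathbf P_\theta(|\Delta_n-D(\theta)|>ja_n)\le1/4\ \text{ for all }n\ge j\}.$$

By hypothesis they cover $\Theta$. For fixed $n$, the law of the sample is continuous in $\theta$ in total variation, and $D(\theta)$ is continuous. By Fatou's lemma the probability above is lower semicontinuous in $\theta$, so $\Theta_j$ is closed.

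By Baire's theorem, some $\Theta_j$ has nonempty interior relative to $\Theta$, and hence contains a ball of $\ell^1$. Let $\theta$ be its centre, and take $\delta\le\delta_0$ smaller than its radius. For every $n$, both points in (19) then belong to $\Theta_j$. This forces $ja_n\ge\delta r_n/(2\sqrt d)$ for all large $n$. ∎

**Corollary 2.** *If $\mathbf E|X|^q<\infty$ with $2<q\le p$, then $r_n=O(n^{-(1-2/q)})$. For $\alpha$ and the law of $X$ as in Theorem 3, an estimator with error $O_p(n^{-s/(2s+1)})$ under every conditional density satisfying **A2** and **R** exists if and only if*

$$\mathbf E|X|^{(4s+2)/(s+1)}<\infty.$$

*For $s=2$ the rate is $n^{-2/5}$ and the condition is $\mathbf E|X|^{10/3}<\infty$. In this case **R** may be replaced by uniform boundedness of two derivatives.*

*Proof.* Since $(p-2)q/(q-2)\ge p$, Hölder's inequality in (11) gives $r_n\le(\mathbf E|X|^q)^{2/q}n^{2/q-1}$. In the other direction,

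$$r_n\ge b_n^2/n=n^{2/p-1}\big(\mathbf E(|X|\wedge b_n)^p\big)^{2/p}.$$

Here $1-2/p=s/(2s+1)$, and the last factor tends to infinity if $\mathbf E|X|^p=\infty$. Apply Theorems 2 and 3(b). ∎

Now let $s=2$ and consider a common bandwidth. If $\mathbf E|X|^4<\infty$, then $\max_i|X_i|=O_p(n^{1/4})$ and $\overline D_n-D=O_p(n^{-1/2})$. Lemma 3 with $h_i=n^{-1/5}$ thus gives the rate $n^{-2/5}$ for Niemiro's own estimator with four moments. For that estimator no smaller number will do.

We use the Kolmogorov–Rogozin inequality (Rogozin 1961). If the $W_i$ are independent and $W_i$ falls outside each closed interval of length $\ell$ with probability at least $p_i$, then $\sum W_i$ falls in any such interval with probability at most $C(\sum p_i)^{-1/2}$, where $C$ is absolute.

**Proposition 1.** *Let $d=1$, $\alpha=\frac12$ and $\mathbf P(X>x)=x^{-q}$ for $x\ge1$, where $2<q<4$. Let $Y$ be independent of $X$, with density $g(y)=\frac12\varphi_1(y-2)+\frac12\varphi_1(y+2)$. Assume **K1** with $\pi\ge0$, and **K2** with $s=2$. Then, for every sequence $\eta$, the error of the estimator with $h_i=\eta$ is not $o_p(n^{-2(q-2)/(3q-2)})$.*

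*Proof.* Here $t_0=0$, $D=g(0)\mathbf EX^2$ and $g''(0)>0$. Put $\kappa=1-2/q$ and $\eta_*=n^{-\kappa/(2+\kappa)}$. The rate in the statement is $\eta_*^2=(n\eta_*)^{-\kappa}$. After passing to a subsequence, there are two cases.

*Suppose $\eta/\eta_*\to\infty$.* Let $a=(n\eta)^{1/q}$. Then $a^{2-q}=(n\eta)^{-\kappa}=o(\eta^2)$, and hence $n^{-1/2}a=o(\eta)$. Deleting the terms with $X_i>a$ can only decrease the estimator. Since $\mathbf EX^41\{X\le a\}=O(a^{4-q})$, (14) bounds the centred sum of the remaining terms by $O_p(a^{2-q})$, uniformly in $|t|\le Ln^{-1/2}$. By Chebyshev's inequality,

$$\frac1n\sum_iX_i^21\{X_i\le a\}=\mathbf EX^2+O_p(a^{2-q}).$$

Taylor's formula and dominated convergence give, uniformly in $|\delta|\le\eta$ and for large $n$,

$$\int K(u)g(\delta+\eta u)\,du=g(\delta)+\eta^2\Big(\frac{g''(0)}2\int u^2K(u)\,du+o(1)\Big)\ge g(0)+c\eta^2.$$

Thus $\widehat D_n(t_n)-D\ge c\eta^2-o_p(\eta^2)$, which proves the claim in this case.

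*Suppose $\eta=O(\eta_*)$.* The estimate $t_n$ is a weighted median of the ratios $Y_i/X_i$. Almost surely it equals $Y_{i_0}/X_{i_0}$ for a unique index $i_0$. Given the regressors and $Y_j$, the event $i_0=j$ depends only on the signs of $Y_i-X_iY_j/X_j$ (compare Koenker and Bassett 1978). Condition on the regressors, $i_0$, $Y_{i_0}$ and the signs of the residuals. The remaining $Y_i$ are then independent, with densities proportional to $g$ on half-lines ending at $t_nX_i$.

Let $a=(n\eta/\Lambda)^{1/q}$, where $\Lambda$ is a large constant, and let $I=\{i\ne i_0:a<X_i\le2a\}$. With probability tending to one, $I$ has at least $\Lambda/(2\eta)$ elements and $2a|t_n|\le1$. Put

$$W_i=\frac{X_i^2}{n\eta}K(\widehat U_i/\eta),\qquad\ell=\frac{K(0)a^2}{4n\eta}.$$

The kernel is continuous at zero and vanishes at infinity. So, on the event just described and for $i\in I$, we have $W_i\ge3\ell$ with conditional probability at least $c\eta$, and $W_i\le\ell$ with conditional probability at least $1-C\eta$. These constants do not depend on $\Lambda$.

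By the Kolmogorov–Rogozin inequality, the conditional probability of $|\widehat D_n(t_n)-D|\le\ell/2$ is at most $C\Lambda^{-1/2}$. Fix $\Lambda$ so that this is below $\frac12$. Since $\ell=c(n\eta)^{-\kappa}\ge c\eta_*^2$, the claim follows. ∎

For the same distribution, Corollary 2 shows that the bandwidths (3) attain every exponent below $\min(2/5,\,1-2/q)$. This exceeds $2(q-2)/(3q-2)$ for all $2<q<4$.

### 3.2. Discrimination model

Let $J\in\{-1,1\}$ be a class label and $Z\in\mathbb R^m$ a vector of features. Following Niemiro (1995), take $Y=1$ and $X=J(1,Z^T)^T$. Theorem 1(a) applies as it stands, and Theorem 1(b) applies if $Z$ is bounded. For rates we use two conditions that make sense for any $(Y,X)$. Here $s>0$.

**D1.** $Q(t_0+v)-Q(t_0)=P(v)+O(|v|^{2+s})$ as $v\to0$, for a polynomial $P$ of degree less than $2+s$.

**D2.** $\mathbf E|X|^21\{|U|\le r|X|\}\le Cr$ for all $r>0$.

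By (6), **D2** is automatic for bounded $X$. Take for $K$ a finite combination $\sum_kc_k\varphi_{\lambda_k}$ such that

$$\sum_kc_k=1,\qquad\sum_kc_k\lambda_k^j=0\quad\text{for even }j,\ 0<j<s.\tag{20}$$

Such coefficients are found by solving a Vandermonde system.

**Theorem 4.** *Under **A1**, **A2**, **D1** and **D2**, with this kernel and $h_i=\eta|X_i|$,*

$$\widehat D_n(t_n)=D+O_p\big(\eta^s+(n\eta)^{-1/2}\big).$$

*Proof.* As $Q$ is Lipschitz, the remainder bound in **D1** holds for all $v$. Put $F(v)=\eta^{-2}P(\eta v)$. By (7) and **D2**,

$$\mathbf E|M_n(v)-F(v)|\le C\eta^s|v|^{2+s}+C(n\eta)^{-1/2}|v|^{3/2}.$$

By Lemma 2 and (8), the estimator differs by a term of the asserted order from

$$\sum_kc_kT_{\lambda_k}F(v_n)=\sum_kc_k\,\mathbf E_\xi\nabla^2P(t_n-t_0+\eta\lambda_k\xi).$$

The expectation is an even polynomial in $\lambda_k$ of degree less than $s$. By (20), the sum equals $\nabla^2P(t_n-t_0)$. This is $D+O_p(n^{-1/2})$ by **A2** and (4). ∎

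For elliptically contoured classes with four moments, Niemiro (1995) indicated the rate $n^{-2/5}$ without proof. Away from degenerate cases, ellipticity supplies more smoothness as the dimension grows. Write $t=(\tau,\beta^T)^T$.

**EC.** $Z=\mu_J+R\,\Sigma_J^{1/2}S$, where $\Sigma_{\pm1}$ are positive definite, $R>0$, $\mathbf ER^2<\infty$, and $S$ is uniform on the unit sphere and independent of $(J,R)$. Moreover, $\beta_0\ne0$ and $j(\tau_0+\beta_0^T\mu_j)\ne1$ for $j=\pm1$.

**Proposition 2.** *If $m\ge4$, then **A2** and **EC** imply **D1** and **D2** with $s=(m-3)/2$. For $\eta=n^{-1/(m-2)}$, the estimator of Theorem 4 therefore has error $O_p(n^{-(m-3)/(2m-4)})$.*

*Proof.* Put $u_j(t)=1-j(\tau+\beta^T\mu_j)$, $\sigma_j(t)=|\Sigma_j^{1/2}\beta|$ and $G_j(u)=\mathbf E[\varrho(u-RS_1)|J=j]$. Near $t_0$,

$$Q(t)+\varrho(1)=\sum_{j=\pm1}\mathbf P(J=j)\,\sigma_j(t)\,G_j\big(u_j(t)/\sigma_j(t)\big).$$

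Let $C^s$ denote the Hölder class of order $s$, read as $C^{s-1,1}$ for integer $s$. The density of $S_1$ is $\omega(z)=c(1-z^2)_+^s$, which belongs to $C^s$. Further, $G_j''(u)=\mathbf E[R^{-1}\omega(u/R)|J=j]$ for $u\ne0$. For $|u|>\delta$ only $R>\delta$ contributes, so $G_j$ is $C^{s+2}$ away from zero. Near $t_0$, the functions $u_j$ and $\sigma_j$ are smooth and nonzero. Hence $Q$ is $C^{s+2}$ there, and **D1** follows.

On $\{R\le1\}$ the vector $X$ is bounded, so (6) controls this part of **D2**. On $\{R>1\}$ we have $|X|\le CR$, and the density of $U$ given $(J,R)$ is at most $C/R$. This part is thus at most $Cr\,\mathbf ER^2$. ∎

Under **A2** and **EC**, two moments thus give the rate $n^{-2/5}$ with seven features and a faster rate with eight or more, without any smoothness of the radial distribution. We do not claim that these rates for discrimination are optimal.
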